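# A Sharp √p Law for Linear Dynamics in Accelerated Asynchronous Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

DADAO minimizes a sum of $L$-smooth, $\mu$-strongly convex functions over a network whose edges fire at Poisson times. Its accelerated guarantee controls the second moment of the error. This work determines the communication cost of controlling the $p$-th moment with *linear dynamics*. In this class, which contains DADAO, all nodes apply the same linear updates with coefficients fixed in advance, and may store and exchange any number of vectors.

Let $\chi_1$ be the inverse algebraic connectivity and $\chi_2$ the maximal resistance. For $L\ge2\mu$ and $2\le p\le c\chi_1/\chi_2$, we construct a network and quadratics on $\ell_2$ on which every linear dynamic needs time $\Omega(\sqrt{p\chi_1\chi_2L/\mu}\log\frac1\epsilon)$ to reach expected error $\epsilon$ with $p$-th moment at most one. Consequently, when $\chi_1/\chi_2$ is large, every linear dynamic as fast as DADAO has, on some instance, a moment of constant order that diverges exponentially. Retuning one scalar in DADAO matches the communication lower bound, using $O(p)$ times as many gradients.

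For averaging by time-invariant, sum-preserving linear dynamics, we also obtain the sharp trade-off for failure probabilities. In the accelerated regime, the best failure exponent compatible with mean-square rate $r$ is $\Theta(1/(r\chi_1\chi_2))$.

## 1. Introduction

In randomized gossip, pairs of neighbors communicate when a random clock rings, so that no machine waits for the others. Nabli and Oyallon (2023) showed that this model allows both computations and communications to be accelerated for the problem

$$\min_x\ \sum_{i=1}^nf_i(x),\tag{1}$$

where node $i$ holds the $L$-smooth, $\mu$-strongly convex function $f_i$. Write $\kappa=L/\mu$, and let $\Lambda$ be the Laplacian of the firing rates. Their algorithm DADAO reaches a small precision $\epsilon$ with an expected number of edge activations of order

$$\mathcal C=\sqrt{\chi_1\chi_2}\;\mathrm{Tr}\,\Lambda\;\sqrt\kappa\,\log\tfrac1\epsilon .$$

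**Mean-square guarantee.** This bound concerns the expected squared error. Markov's inequality turns it into a guarantee with probability $1-\delta$, at the price of replacing $\log\frac1\epsilon$ by $\log\frac1{\epsilon\delta}$. Poisson clocks have light tails, so one could hope to obtain higher moments, and hence cheaper confidence, at no extra cost.

**Rare schedules.** Plain gossip never increases the disagreement between nodes. Accelerated gossip can: momentum keeps moving a node while its edges are silent, and the next exchange may overcorrect. We ask whether more registers, longer messages or better coefficients can remove this effect. Within linear dynamics they cannot, and we determine its cost up to a constant.

**Contributions.**

**(1)** For $\kappa\ge2$ and $2\le p\le c\chi_1/\chi_2$, every linear dynamic (Definition 3.1) needs $\Omega(\sqrt p\,\mathcal C)$ activations to control the $p$-th moment. The bound holds on a single instance, to which the coefficients may be tuned.

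**(2)** We deduce that DADAO's theorem fails for moments above an absolute constant order, and that no linear dynamic of comparable speed avoids this.

**(3)** A retuned DADAO attains $O(\sqrt p\,\mathcal C)$ on every network, once the communication rates are suitably scaled. This also improves its high-probability communication bound.

**(4)** For averaging by time-invariant, sum-preserving dynamics, we prove matching bounds on the probability of failure.

**Structure of the paper.** Sec. 3.1 describes the network model, Sec. 3.2 the dynamics, and Sec. 3.3 the results. Sec. 4 explains how to tune DADAO for a given confidence level. The proofs are in the Appendix.

| Method | Guarantee | Edge activations |
|---|---|---|
| DADAO (Nabli and Oyallon, 2023) | $\mathbb E\,\mathrm{err}^2\le\epsilon^2$ | $O(\mathcal C)$ |
| Any linear dynamic (Theorem 3.2) | $\mathbb E\,\mathrm{err}\le\epsilon$ and $\mathbb E\,\mathrm{err}^p\le1$ | $\Omega(\sqrt p\,\mathcal C)$ |
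| Retuned DADAO (Theorem 3.4) | $\mathbb E\,\mathrm{err}^p\le\epsilon^p$ | $O(\sqrt p\,\mathcal C)$ |

*Table 1. Worst-case communication for small $\epsilon$, $\kappa\ge2$ and $2\le p\le c\chi_1/\chi_2$.*

**Notations:** $c$ and $C$ are positive absolute constants whose values may change. We write $|Z|_p=(\mathbb E|Z|^p)^{1/p}$ and $p'=p/(p-1)$. Variables lie in a Hilbert space $\mathcal H$. The minimizer of (1) is $x^*$, and $\mathrm{err}_t=(\sum_i\|x_{i,t}-x^*\|^2)^{1/2}$.

## 2. Related Work

**Accelerated gossip.** Boyd et al. (2006) analyzed randomized gossip. Accelerated versions were proposed by Cao et al. (2006), Hendrikx et al. (2019) and Loizou et al. (2019). Even et al. (2021) introduced the continuized framework on which DADAO is built. The accelerated rates proved in these works are in expectation. Our upper bound uses DADAO's dynamic and potential, and adds exponential-moment control of that potential.

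**Lower bounds.** Arjevani and Shamir (2015) and Scaman et al. (2017) split Nesterov's worst-case quadratic between distant nodes and count how fast information travels. We use their functions. Their argument alone does not give our factor $\sqrt p$, which comes from stability. Restricting attention to coefficients fixed in advance follows the study of oblivious methods by Arjevani and Shamir (2016).

**Heavy tails and large deviations.** Products of random matrices are a classical source of heavy tails (Kesten, 1973). This mechanism was studied for stochastic gradient methods by Hodgkinson and Mahoney (2021) and Gürbüzbalaban et al. (2021). Wu (2026) gives sufficient conditions for finite moments of stochastic Nesterov iterations. Bajović et al. (2013) computed the failure exponent of unaccelerated gossip, whose updates are contractions. We know of no earlier lower bound relating the order of a moment to the speed of a whole class of gossip methods.

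**Tools.** We use difference operators on Poisson space and the Mecke formula (Last and Penrose, 2017). Appendix D uses potential theory, as is classical for matrix iterations (Driscoll et al., 1998). It also adapts the concatenation of irreducible matrix products used by Feng (2009).

## 3. Moments of Accelerated Asynchronous Dynamics

### 3.1 Gossip framework

Each edge $e=\{i,j\}$ of a connected graph carries a Poisson process $M_e$ of rate $\lambda_e>0$. Each node carries a gradient clock $N_i$ of rate $1$. All clocks are independent. With $b_e=e_i-e_j$ and $B_e=b_eb_e^{\mathsf T}$, put

$$\Lambda=\sum_e\lambda_eB_e,\qquad\chi_1[\Lambda]=\frac1{\lambda_{\min}^+(\Lambda)},\qquad\chi_2[\Lambda]=\frac12\max_e\,b_e^{\mathsf T}\Lambda^+b_e .$$

Let $\mathcal N(\chi_1,\chi_2)$ be the set of networks with $\chi_1[\Lambda]\le\chi_1$ and $\chi_2[\Lambda]\le\chi_2$. The expected number of activations up to time $T$ is $\frac T2\mathrm{Tr}\,\Lambda$.

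### 3.2 Dynamics under study

**Definition 3.1 (Linear dynamic).** Node $i$ stores $X_i\in\mathcal H^k$, initially zero, whose first register is its estimate $x_i$. The updates are:

- between events, $\dot X_i=\mathcal A_tX_i$;
- when $N_i$ rings, $X_i\leftarrow G_tX_i+u_t\otimes\nabla f_i(\tilde u_t^{\mathsf T}X_i)$;
- when $\{i,j\}$ fires, $(X_i,X_j)\leftarrow(P_tX_i+Q_tX_j,\;P_tX_j+Q_tX_i)$.

The integer $k$ is arbitrary. The coefficients $\mathcal A_t,G_t,P_t,Q_t\in\mathbb R^{k\times k}$ and $u_t,\tilde u_t\in\mathbb R^k$ are deterministic, measurable, locally bounded functions of time, common to all nodes.

The main example has a speed parameter $\tau>0$. Let $\nu=\mu/2$, $\eta=\tau\sqrt{\nu/L}$ and $\tilde\beta=16\tau\chi_1\sqrt{L/\nu}$. With $g_i=\nabla f_i(x_i)-\nu x_i-\tilde y_i$ and $s=y+z$, consider

$$\begin{aligned}
dx&=\eta(\tilde x-x)\,dt-\tfrac1{4L}\,g\,dN,\\
d\tilde x&=\eta(x-\tilde x)\,dt-\tfrac{2\eta}\nu\,g\,dN,\\
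dy&=2\eta(\tilde y-y)\,dt,\\
d\tilde y&=-\tfrac{4\eta L}\nu(s+\nu\tilde x)\,dt+(1+2\eta)\,g\,dN,\\
dz&=2\eta(\tilde z-z)\,dt-\tfrac12\textstyle\sum_eB_es\,dM_e,\\
d\tilde z&=\eta(z-\tilde z)\,dt-\tilde\beta\textstyle\sum_eB_es\,dM_e,
\end{aligned}\tag{2}$$

started from zero. DADAO is the case $\tau=1/8$, run under the condition $2\chi_1\chi_2\le1$.

We also consider averaging, where node $i$ holds $v_i\in\mathbb R$ and $x^*$ is the mean of $v$. A *stationary averaging dynamic* has no gradient events, constant coefficients, and $P=I-Q$, so that exchanges preserve sums. It starts from $X_i=v_ia$ and outputs $x_i=o^{\mathsf T}X_i$, for fixed $a,o\in\mathbb R^k$. It has *speed* $r$ if $|\mathrm{err}_t|_2=O(e^{-rt})$ for every $v$ and every network in $\mathcal N(\chi_1,\chi_2)$. The implied constant may depend on both.

### 3.3 Theoretical guarantees

Our main result is proved in Appendix B.

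**Theorem 3.2 (Lower bound).** *Let $\kappa\ge2$ and $2\le p\le c\chi_1/\chi_2$. There are a network in $\mathcal N(\chi_1,\chi_2)$ and $L$-smooth, $\mu$-strongly convex quadratics on $\ell_2$, with $\|x^*\|=1$, for which the following holds. For every linear dynamic, every $T>0$ and every $0<\epsilon\le c$,*

$$\mathbb E\,\mathrm{err}_T\le\epsilon\quad\Longrightarrow\quad\log\mathbb E\,\mathrm{err}_T^{\,p}\ \ge\ \frac1{\chi_2}\Big(c\sqrt{p\kappa\chi_1\chi_2}\,\log\frac1\epsilon-CT\Big).$$

*In particular, having both $\mathbb E\,\mathrm{err}_T\le\epsilon$ and $|\mathrm{err}_T|_p\le1$ requires $T\ge c\sqrt{p\kappa\chi_1\chi_2}\log\frac1\epsilon$. The network has at most $C\chi_1/\chi_2$ nodes, and $\chi_j[\Lambda]\ge c\chi_j$ for $j=1,2$.*

The network is a chain of well-connected layers, joined by many edges of rate about $1/(p\chi_2)$. To cross these edges quickly on average, a linear dynamic must amplify what passes through them. A rare schedule can isolate the amplified signal and send it through slow edges repeatedly. At any time this schedule constrains only four nodes, so it is likely enough to dominate the $p$-th moment.

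**Corollary 3.3 (Divergence at DADAO's speed).** *Let $\kappa\ge2$, $0<\vartheta\le1$ and $p=C/\vartheta^2$, and assume $p\le c\chi_1/\chi_2$. On the instance of Theorem 3.2, every linear dynamic with $\mathbb E\,\mathrm{err}_t=O(e^{-\vartheta t/\sqrt{\kappa\chi_1\chi_2}})$ satisfies*

$$\liminf_{t\to\infty}\frac1t\log\mathbb E\,\mathrm{err}_t^{\,p}\ge\frac1{\chi_2}.$$

*For $2\chi_1\chi_2=1$, this applies to DADAO with $\vartheta=1/32$.*

The matching upper bound is proved in Appendix C. Put $\Delta^2=\kappa\sum_i(\|x^*\|^2+\|\nabla f_i(x^*)\|^2/L^2)$.

**Theorem 3.4 (Retuned DADAO).** *Let $p\ge2$ and*

$$\tau=\frac c{p+\sqrt{p\chi_1\chi_2}+p\chi_2}.$$

*On every network in $\mathcal N(\chi_1,\chi_2)$ and for all $L$-smooth, $\mu$-strongly convex $f_i$, the dynamic (2) satisfies*

$$\Big|\sup_{t\ge0}\,e^{\eta t/2}\,\mathrm{err}_t\Big|_p\le C\Delta,\qquad\text{where }\eta=\frac\tau{\sqrt{2\kappa}}.$$

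If $p\le\chi_1/\chi_2$ and $\chi_1\chi_2\ge p$, the time to reach $|\mathrm{err}_t|_p\le\epsilon$ is thus $O(\sqrt{p\kappa\chi_1\chi_2}\log\frac\Delta\epsilon)$. On the hard instance $\Delta\le C\sqrt{n\kappa}$, so the two theorems match for $\epsilon\le c/(n\kappa)$.

Scaling all communication rates leaves $\mathcal C$ unchanged. After scaling so that $\chi_1\chi_2=p$, the method uses $O(\sqrt p\,\mathcal C)$ activations and $O(pn\sqrt\kappa\log\frac1\epsilon)$ gradients for small $\epsilon$.

A large moment could be caused only by events too rare to matter. The next result, proved in Appendix D, shows that for averaging the obstruction also governs the probability of making no progress at all. For $v\ne0$, define the *failure exponent*

$$I(\Lambda,v)=-\limsup_{t\to\infty}\frac1t\log\mathbb P(\mathrm{err}_t\ge\|v\|).$$

**Theorem 3.5 (Speed against reliability).** *Let $\chi_1\ge50\chi_2$ and $r\ge100/\chi_1$.*

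1. *Every stationary averaging dynamic of speed $r$ has $I(\Lambda,v)\le C/(r\chi_1\chi_2)$ for some $\Lambda\in\mathcal N(\chi_1,\chi_2)$ and some $v\neq0$.*
2. *If $r\le c/\sqrt{\chi_1\chi_2}$, there is such a dynamic with two registers, speed $r$, and $I(\Lambda,v)\ge c/(r\chi_1\chi_2)$ for all $\Lambda\in\mathcal N(\chi_1,\chi_2)$ and $v\neq0$.*

At the speed $r\asymp1/\sqrt{\chi_1\chi_2}$, Markov's inequality gives $I\ge2r$. Theorem 3.5 shows that no stationary averaging dynamic improves on this by more than a constant factor in the worst case.

## 4. Practical implementation

### 4.1 Algorithm

The dynamic (2) differs from DADAO only in its constants. It has the same event-driven implementation, with six registers, one vector per message and no inner loop. A target confidence determines $p$, and hence $\tau$.

**Corollary 4.1.** *In the setting of Theorem 3.4, let $\ell_\epsilon=\log(C\Delta/\epsilon)\ge1$, $\ell_\delta=\log(1/\delta)>0$ and $p=2+\ell_\delta/\ell_\epsilon$. With probability at least $1-\delta$, we have $\mathrm{err}_t\le\epsilon$ for all*

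$$t\ \ge\ C\sqrt\kappa\,\Big[\sqrt{\chi_1\chi_2\,\ell_\epsilon(\ell_\epsilon+\ell_\delta)}+(1+\chi_2)(\ell_\epsilon+\ell_\delta)\Big].$$

*Proof.* By Theorem 3.4 and Markov's inequality, the error exceeds $\epsilon$ after time $4\ell_\epsilon/\eta$ with probability at most $e^{-p\ell_\epsilon}\le\delta$. Substitute the value of $\eta$. ∎

The mean-square guarantee gives time $O(\sqrt\kappa(1+\sqrt{\chi_1\chi_2})(\ell_\epsilon+\ell_\delta))$. Retuning therefore reduces the dependence of the leading network term on the confidence from $\ell_\delta$ to $\sqrt{\ell_\epsilon\ell_\delta}$.

### 4.2 Discussion

The lower bounds concern the classes of Sec. 3.2. They do not cover methods whose coefficients depend on counters, node identities or observed values. For example, nodes could flood tagged gradients and wait for all $n$ of them before taking a Nesterov step. The error is then bounded on every sample path, but waiting returns and messages carry $n$ vectors.

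We do not claim that the factor $p$ in the gradient count is optimal. Our lower bound on failure probabilities is for averaging only.

## 5. Conclusion

Within linear dynamics, and for $2\le p\le c\chi_1/\chi_2$, controlling the $p$-th moment costs $\Theta(\sqrt p)$ times DADAO's communication in the worst case. Extra memory, longer messages and time-dependent coefficients do not reduce this cost, and DADAO attains it after retuning. Extending Theorem 3.5 to optimization, with its dependence on $\kappa$, remains open.

# Appendix

## A. Layered networks

Let $D\ge2$, $0<\sigma\le\frac12$ and $h=\lceil1/\sigma\rceil$. The network $\mathcal G(D,\sigma)$ has node set $[D]\times[h]\times\{0,1\}$, and the first coordinate is called the *layer*. Edges join nodes that differ in exactly one coordinate:

- *slow edges*, of rate $\sigma$, when the layers differ by one;
- *clique edges*, of rate $1/(h-1)$, when the second coordinates differ;
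- *twin edges*, of rate $1$, when the third coordinates differ.

**Lemma A.1.** *All weighted degrees are at most $3$, $\lambda_{\min}^+(\Lambda)=4\sigma\sin^2\frac\pi{2D}$, and $\frac16\le\chi_2[\Lambda]\le\frac32$.*

*Proof.* Degrees are at most $2+2\sigma$. The network is a Cartesian product whose factors have spectral gaps $4\sigma\sin^2\frac\pi{2D}\le1$, $\frac h{h-1}$ and $2$.

Twin edges have resistance at most $1$, and clique edges at most $2$. For a slow edge, spread a unit flow evenly over the clique of one endpoint, send it through the $h$ parallel slow edges, and collect it at the other endpoint. Its energy is $2(h-1)^2/h^2+1/(h\sigma)\le3$. Finally, the resistance of an edge is at least the inverse degree of an endpoint. ∎

In Appendices B and D we choose the unit of time so that $\chi_2=3/2$. This changes the common rate of the gradient clocks, whose value is never used there.

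## B. Proof of the lower bound (Theorem 3.2)

### B.1 The instance

Let $N=\lfloor\sqrt{\chi_1/(2p\chi_2)}\rfloor$. We have $N\ge32$ if $c$ is small. Take the network $\mathcal G(3N,1/p)$, which has $6N\lceil p\rceil$ nodes. Lemma A.1 gives

$$\frac9{\pi^2}pN^2\le\chi_1[\Lambda]\le\frac94pN^2\le\chi_1,$$

so the network has the stated properties.

For $\xi\in\ell_2$ and a constant $\xi_0>0$, let

$$f_i(\xi)=\frac\mu2\|\xi\|^2+\frac{L-\mu}4\begin{cases}\sum_{j\ge0}(\xi_{2j}-\xi_{2j+1})^2&\text{in the first $N$ layers,}\\0&\text{in the middle $N$ layers,}\\\sum_{j\ge1}(\xi_{2j-1}-\xi_{2j})^2&\text{in the last $N$ layers.}\end{cases}$$

These functions are $L$-smooth and $\mu$-strongly convex. The optimality conditions give $x_j^*=\xi_0e^{-aj}$, where $2\cosh a-2=6/(\kappa-1)$. Hence $a\le\sqrt{12/\kappa}$.

Choose $\xi_0$ so that $\|x^*\|=1$. If $\mathcal H_J$ is the span of the first $J$ coordinates, then

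$$\mathrm{dist}(x^*,\mathcal H_J)=e^{-aJ}.\tag{3}$$

### B.2 Expanding the mean

All updates are affine and bounded on $[0,T]$, and the number of events is Poisson. So all moments are finite, and $\bar X_t=\mathbb EX_t$ solves an affine differential equation.

By symmetry, $\bar X_{i,t}$ depends only on the layer of $i$. The twin and clique edges at $i$ therefore contribute $2(P_t+Q_t-I)\bar X_{i,t}$ to its derivative. A twin edge of rate $2$ would contribute the same amount.

Call the nodes with second coordinate $1$ the *ladder*. On the ladder, the mean satisfies

$$\frac d{dt}\bar X_t=\mathcal M_t\bar X_t+\varphi_t+\frac1p\sum_eD_{e,t}\bar X_t .$$

The terms are as follows.

- The sum runs over the slow edges of the ladder, and $D_{e,t}$ is the update map of $e$ minus the identity. It reads and writes only at the endpoints of $e$.
- The operator $\mathcal M_t$ collects the flow, the linear part of the gradient updates, and twin edges of rate $2$. It acts separately on each pair of twins.
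- The forcing $\varphi_t$ comes from $\nabla f_i(0)$. Its registers lie in $\mathcal H_1$, and it vanishes outside the first $N$ layers.

Let $\Psi_{t,t'}$ be the propagator of $\mathcal M$. Iterating Duhamel's formula $m\ge1$ times gives $\bar X_T=\sum_{j<m}X^{(j)}+R_m$. Here $X^{(j)}$ is obtained from $\varphi$ using $j$ operators $D_{e,t}$, and

$$R_m=p^{-m}\sum_{e_1,\dots,e_m}\int_{0<t_1<\dots<t_m<T}\Psi_{T,t_m}D_{e_m,t_m}\cdots\Psi_{t_2,t_1}D_{e_1,t_1}\bar X_{t_1}\,d\mathbf t .\tag{4}$$

The Hessians preserve $\mathcal H_J$ for odd $J$ in the first $N$ layers, for even $J$ in the last $N$ layers, and for all $J$ in the middle. Each $D_{e,t}$ moves a vector by at most one layer. Every new coordinate after the first thus requires a crossing of the middle layers, and the registers of $X^{(j)}$ lie in $\mathcal H_{1+\lfloor j/N\rfloor}$.

Let $R_m^{\rm out}$ consist of the first registers of $R_m$. Taking $m=JN$ and applying (3) at any node of the ladder, we obtain

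$$e^{-aJ}\le\mathbb E\,\mathrm{err}_T+\|R_{JN}^{\rm out}\|\qquad(J\ge1).\tag{5}$$

### B.3 Bounding the remainder by a moment

The following bound does not depend on the coefficients of the dynamic.

**Lemma B.1.** *For every $m\ge1$,* $\ \|R_m^{\rm out}\|\le N\,e^{-m+1100\,T/p}\,|\mathrm{err}_T|_p$.

*Proof.* Fix a word $(e_1,\dots,e_m)$. Let $W_j$ be the set of four nodes formed by the endpoints of $e_j$ and their twins. The corresponding term of (4) vanishes unless $e_{j+1}$ touches $W_j$ for each $j<m$. There are at most $6N\cdot6^{m-1}=N6^m$ such words.

*Step 1: differences of trajectories.* Add a dummy clock of rate $1/p$ that has no effect on the dynamic. Let $\omega$ be the configuration of all clocks on $[0,T]$, and let $Y(\omega)=(x_{i,T}-x^*)_i$.

For $S\subseteq[m]$, give index $j$ the label $e_j$ if $j\in S$, and the dummy label otherwise. Let $\omega^{\mathbf t,S}$ be $\omega$ with an additional ring, at each time $t_j$, of the clock labelling $j$. If $\Phi_{t,t'}(\omega)$ is the linear part of the random affine propagator, then

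$$\sum_{S\subseteq[m]}(-1)^{m-|S|}X_T(\omega^{\mathbf t,S})=\Phi_{T,t_m}D_{e_m,t_m}\cdots\Phi_{t_2,t_1}D_{e_1,t_1}X_{t_1}(\omega).\tag{6}$$

Indeed, the difference at $t_1$ cancels all later affine terms, and each further difference inserts one operator $D$.

*Step 2: a moving window of isolation.* Put $t_{m+1}=T$. Define a law $\mathbb Q_{\mathbf t}$ by changing the rates on each interval $(t_j,t_{j+1})$, $1\le j\le m$, as follows. The two twin edges of $W_j$ are doubled. All other edges touching $W_j$, and the dummy clock, are silenced. Nothing is changed before $t_1$.

Under $\mathbb Q_{\mathbf t}$, the factors in (6) are independent and $X_{t_1}$ has mean $\bar X_{t_1}$. The range of $D_{e_j,t_j}$ is supported on $W_j$, and on such vectors the mean of $\Phi_{t_{j+1},t_j}$ equals $\Psi_{t_{j+1},t_j}$. So the $\mathbb Q_{\mathbf t}$-expectation of (6) is the integrand of (4).

The alternating sum removes the constant $x^*$. With $\mathcal L_{\mathbf t}=d\mathbb Q_{\mathbf t}/d\mathbb P$, the contribution of the word to $\|R_m^{\rm out}\|$ is therefore at most

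$$\sum_{S\subseteq[m]}p^{-m}\int\mathbb E\big[\mathcal L_{\mathbf t}(\omega)\,\|Y(\omega^{\mathbf t,S})\|\big]\,d\mathbf t .\tag{7}$$

*Step 3: the cost of isolation.* Multiplying a rate $\lambda$ by $u$ on an interval of length $\ell$ has density $u^{\#\text{rings}}e^{-(u-1)\lambda\ell}$. The $p'$-th moment of this density is

$$\exp\big(\lambda\ell\,[u^{p'}-1-p'(u-1)]\big).$$

For $u\in\{0,2\}$ and $1\le p'\le2$, the bracket is at most $p'-1$. At each time, the modified clocks have total original rate at most $4\cdot3+1=13$. Hence

$$\mathbb E\,\mathcal L_{\mathbf t}^{\,p'}\le e^{13(p'-1)T}.\tag{8}$$

*Step 4: the added rings can be recovered.* We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\omega$ of intensity $\Pi$ and any measurable $F\ge0$, it states that

$$\mathbb E\sum_{\substack{a_1,\dots,a_m\in\omega\\\text{distinct}}}F(\mathbf a,\omega)=\int\mathbb E\,F\Big(\mathbf a,\omega+\sum_j\delta_{a_j}\Big)\,\Pi^m(d\mathbf a).$$

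Fix $S$. Call $\mathbf t$ *compatible* with $\omega$ if the clock labelling $j$ rings at $t_j$ for every $j$, and $\mathcal L_{\mathbf t}(\omega)>0$. The clock labelling $j$ is silenced on $(t_j,t_{j+1})$. So $t_j$ must be its last ring before $t_{j+1}$. Working backwards from $T$, at most one tuple is compatible with $\omega$.

The density $\mathcal L_{\mathbf t}$ does not depend on rings at the times $t_j$ themselves. Every labelling clock has rate $1/p$, so Mecke's formula gives

$$p^{-m}\int\mathbb E\big[\mathbb 1_{\{\mathcal L_{\mathbf t}>0\}}\|Y(\omega^{\mathbf t,S})\|^p\big]\,d\mathbf t\le\mathbb E\|Y\|^p.\tag{9}$$

*Step 5: conclusion.* Apply Hölder's inequality for the measure $p^{-m}d\mathbf t\,d\mathbb P$. By (8) and (9), each of the $2^m$ terms of (7) is at most

$$|\mathrm{err}_T|_p\;e^{13T/p}\Big(\frac{(T/p)^m}{m!}\Big)^{1/p'}.$$

With $A=(12e)^2$, we have $(T/p)^m/m!\le A^{-m}e^{AT/p}$. Since $\frac12\le\frac1{p'}\le1$, the last factor is at most $(12e)^{-m}e^{AT/p}$. Sum over the $2^m$ sets and the $N6^m$ words, and use $A+13\le1100$. ∎

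### B.4 Conclusion

*Proof of Theorem 3.2.* Take $J=\lfloor\sqrt{\kappa/12}\,\log\frac1{2\epsilon}\rfloor$. Then $e^{-aJ}\ge2\epsilon$, and $J\ge\frac18\sqrt\kappa\log\frac1\epsilon\ge1$ for $\epsilon\le c$. By (5) and Lemma B.1,

$$\log|\mathrm{err}_T|_p\ge JN-\log N-\log\frac1\epsilon-\frac{1100\,T}p .$$

Since $N\ge32$, each of $\log N$ and $\log\frac1\epsilon$ is at most $JN/4$. Thus

$$\log\mathbb E\,\mathrm{err}_T^{\,p}\ge\frac{pN\sqrt\kappa}{16}\log\frac1\epsilon-1100\,T.$$

Substituting $N$ and restoring the unit of time proves the theorem. ∎

*Proof of Corollary 3.3.* Apply the theorem at each large $T$, with $\epsilon$ equal to the assumed bound. The limit inferior is at least $(c\vartheta\sqrt p-C)/\chi_2$. This is at least $1/\chi_2$ when $p\vartheta^2$ is a large enough constant.

For DADAO, Appendix C.1 recovers the estimate $|\mathrm{err}_t|_2=O(e^{-\eta t/2})$, and $\eta/2=1/(32\sqrt{\kappa\chi_1\chi_2})$ when $2\chi_1\chi_2=1$. ∎

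## C. Proof of the upper bound (Theorem 3.4)

### C.1 The potential

This subsection redoes the computation of Nabli and Oyallon for general $\tau$, keeping the negative quadratic terms.

Rescale so that $L=1$, and hence $\eta=\tau\sqrt\nu$. The equilibrium of (2) is

$$x_i=\tilde x_i=x^*,\qquad y_i=\tilde y_i=\nabla f_i(x^*)-\nu x^*,\qquad z_i=\tilde z_i=-\nabla f_i(x^*).$$

Subtract it from all variables. Then (2) keeps its form, with $g=\nabla F(x)-\tilde y$. Here $F$ is separable over the nodes, $1$-smooth and $\nu$-strongly convex, with minimum $F(0)=0$. Both $z$ and $\tilde z$ sum to zero over the nodes. Put

$$V=F(x)+\frac\nu4\|\tilde x\|^2+\frac1{16}\|y\|^2+\frac18\|\tilde y\|^2+\frac1{4\nu}\|s\|^2+\frac1{32\chi_1}\|\tilde z\|_{\Lambda^+}^2 .$$

We have $\mathrm{err}_t^2\le2V_t/\nu$ and $V_0/\nu\le C\Delta^2$.

For nodes $i$ and edges $e$, define

$$\alpha_i=\eta\big(\tfrac12\tilde y_i-\tilde x_i\big),\quad\gamma_i=g_i,\qquad\alpha_e=-\tau\,b_e^{\mathsf T}\Lambda^+\tilde z,\quad\gamma_e=b_e^{\mathsf T}s/\sqrt\nu .$$

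By smoothness and expansion of the squares, a ring of $N_i$ or of $M_e$ changes $V$ by at most, respectively,

$$\langle\alpha_i,\gamma_i\rangle-\Big(\frac7{32}-\tau^2-\frac{(1+2\eta)^2}8\Big)\|\gamma_i\|^2,\qquad\langle\alpha_e,\gamma_e\rangle-\Big(\frac18-16\tau^2\chi_1\chi_2\Big)\|\gamma_e\|^2.\tag{10}$$

For the value of $\tau$ in Theorem 3.4, both coefficients in parentheses are at least $1/16$.

Let $\dot V$ be the derivative between events. We claim that

$$\dot V+\sum_i\langle\alpha_i,\gamma_i\rangle+\sum_e\lambda_e\langle\alpha_e,\gamma_e\rangle\le-\eta V.\tag{11}$$

The edge sum equals $-\frac\eta\nu\langle\tilde z,s\rangle$. After cancellation, the left side of (11) divided by $\eta$ is

$$-\langle\nabla F(x),x\rangle+\frac\nu2\langle\tilde x,x-\tilde x\rangle+\frac14\langle y,\tilde y-y\rangle+\frac12\langle\tilde y,\nabla F(x)-\tilde y\rangle-\frac{\|s\|^2}\nu+\frac{\langle\tilde z,z-\tilde z\rangle_{\Lambda^+}}{16\chi_1}.$$

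Apply $\langle a,b-a\rangle\le\frac12(\|b\|^2-\|a\|^2)$ to the four terms of this form. Then (11) follows from

$$\langle\nabla F(x),x\rangle\ge F(x)+\frac\nu4\|x\|^2+\frac14\|\nabla F(x)\|^2,\qquad\frac{\|z\|_{\Lambda^+}^2}{\chi_1}\le2\|s\|^2+2\|y\|^2 .$$

For $\tau=1/8$ and $2\chi_1\chi_2\le1$, the coefficients in (10) are nonnegative. This recovers DADAO's estimate $\mathbb EV_t\le e^{-\eta t}V_0$.

### C.2 An exponential inequality

**Lemma C.1.** *Consider finitely many rates $\lambda_j>0$ and vectors $\alpha_j,\gamma_j$. Put $A=\sum_j\lambda_j\|\alpha_j\|^2$ and $\Gamma=\sum_j\lambda_j\|\gamma_j\|^2$. Suppose that for some $R>0$,*

$$\max_j\|\alpha_j\|^2\le RA,\quad\max_j\|\gamma_j\|^2\le R\Gamma,\quad RA\le\frac1{40},\quad R\,\Big|\sum_j\lambda_j\langle\alpha_j,\gamma_j\rangle\Big|\le\frac1{40}.$$

*Then* $\sum_j\lambda_j\big(e^{\langle\alpha_j,\gamma_j\rangle-\|\gamma_j\|^2/16}-1\big)\le\sum_j\lambda_j\langle\alpha_j,\gamma_j\rangle$.

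*Proof.* Let $u_j$ be the $j$-th exponential. Put $U=\sum\lambda_ju_j\|\gamma_j\|^2$ and $H=\sum\lambda_j(\sqrt{u_j}-1)^2$. Since $u-1\le u\log u-(\sqrt u-1)^2$ for $u>0$, it suffices to show that

$$S:=\sum\lambda_j(u_j-1)\langle\alpha_j,\gamma_j\rangle\le\frac U{16}+H.$$

Suppose first that $RH\le\frac14$. The triangle inequality gives $\sqrt\Gamma\le\sqrt U+\sqrt{RH\Gamma}$, so $\sqrt\Gamma\le2\sqrt U$. Writing $u-1=(\sqrt u-1)(\sqrt u+1)$ and using Cauchy–Schwarz,

$$S\le\sqrt{RAH}\,(\sqrt U+\sqrt\Gamma)\le3\sqrt{RAHU}\le\frac U{16}+36RAH.$$

Suppose now that $RH>\frac14$. Then $(\sum\lambda_ju_j\|\alpha_j\|^2)^{1/2}\le\sqrt A+\sqrt{RAH}\le3\sqrt{RAH}$. Hence

$$S\le\frac U{16}+4\sum\lambda_ju_j\|\alpha_j\|^2+\frac1{40R}\le\frac U{16}+36RAH+\frac H{10}.$$

In both cases, $36RA\le\frac9{10}$ finishes the proof. ∎

### C.3 A pathwise bound on the momentum

The potential controls $\tilde z$ only in the $\Lambda^+$ norm. The last hypothesis of Lemma C.1 requires its Euclidean norm.

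**Lemma C.2.** *Let $\Theta=64\tau\chi_1+6$ and $b\ge V_0$. If $V_{t'}\le be^{-\eta t'}$ for all $t'<t$, then $\|\tilde z_{t-}\|\le3\Theta\sqrt{be^{-\eta t}}$.*

*Proof.* The variable $w=2\tilde\beta s-\tilde z$ has no jumps. By (2), it satisfies $\dot w=-\rho(w-\zeta)$, where

$$\rho=\eta(4\tilde\beta+1)\ge\eta,\qquad\zeta=2\tilde\beta s+\frac{4\tilde\beta(\tilde y-s)-z}{4\tilde\beta+1}.$$

The definition of $V$ gives $\|2\tilde\beta s\|\le64\tau\chi_1\sqrt V$ and $\|\tilde y-s\|,\|z\|\le6\sqrt V$. So $\|\zeta\|\le\Theta\sqrt V$. Also $\|w_0\|\le\Theta\sqrt{V_0}$, because $\tilde z_0=z_0$. Therefore

$$\|w_t\|\le\Theta\sqrt b\,\Big(e^{-\rho t}+\int_0^t\rho e^{-\rho(t-t')}e^{-\eta t'/2}dt'\Big)\le2\Theta\sqrt{be^{-\eta t}}.$$

The claim follows from $\tilde z=2\tilde\beta s-w$. ∎

### C.4 Conclusion

*Proof of Theorem 3.4.* Assume $V_0>0$, since otherwise the dynamic stays at equilibrium. Let $Z_t=e^{\eta t}V_t$ and $q=2p$. Fix $b\ge V_0$, and consider a time $t$ before which $Z$ has not exceeded $b$. With $\theta=qe^{\eta t}/b$, we have $\theta V_{t-}\le q$.

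We apply Lemma C.1 to the vectors $\sqrt\theta\alpha$ and $\sqrt\theta\gamma$, separately for nodes and for edges.

*Nodes.* Take $R=1$, so that the first two hypotheses are immediate. We have $\|(\alpha_i)_i\|\le4\tau\sqrt V$ and $\|g\|\le5\sqrt V$. The quantities in the last two hypotheses are thus at most $16q\tau^2$ and $20q\tau$.

*Edges.* Take $R=2\chi_2$. The first two hypotheses follow from $\|b_e^{\mathsf T}u\|^2\le2\chi_2\langle u,\Lambda u\rangle$, which holds for all $u$. Using Lemma C.2, the other two quantities are bounded by

$$2\chi_2\theta\tau^2\|\tilde z\|_{\Lambda^+}^2\le64q\tau^2\chi_1\chi_2,\qquad2\chi_2\theta\tau\|\tilde z\|\frac{\|s\|}{\sqrt\nu}\le12q\tau\chi_2\Theta .$$

All four bounds are at most $1/40$ when the constant in $\tau$ is small.

By (10), Lemma C.1 and (11), the drift of $\exp(qZ_t/b)$ is at most

$$\theta\,e^{qZ_t/b}\Big(\eta V+\dot V+\sum_i\langle\alpha_i,\gamma_i\rangle+\sum_e\lambda_e\langle\alpha_e,\gamma_e\rangle\Big)\le0.$$

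Moreover, a jump increases $\theta V$ by at most $4\theta\max\|\alpha\|^2\le\frac1{10}$. Thus $\exp(qZ_t/b)$, stopped when $Z$ first exceeds $b$, is a bounded supermartingale. At that stopping time $Z\le1.1\,b$.

Let $T_0=0$ and $T_j=\inf\{t:Z_t>2^jV_0\}$ for $j\ge1$. Optional stopping with $b=2^jV_0$ gives, on $\{T_{j-1}<\infty\}$,

$$\mathbb P(T_j<\infty\mid\mathcal F_{T_{j-1}})\le e^{0.55q-q}\le2^{-p}.$$

So $\mathbb P(\sup_tZ_t>2^jV_0)\le2^{-pj}$, and

$$\mathbb E\big(\sup_tZ_t/V_0\big)^{p/2}\le\sum_{j\ge0}2^{(j+1)p/2-pj}\le2^p.$$

The theorem follows from $e^{\eta t}\mathrm{err}_t^2\le2Z_t/\nu$. ∎

## D. Proof of the speed–reliability trade-off (Theorem 3.5)

### D.1 Part 2

Keep only the last two lines of (2), with $s=z$, $\nu=L=1$, $\tau=2r$ and $z_0=\tilde z_0=v$, and output $z$. Up to its parameters, this is the continuized gossip of Even et al. (2021).

After subtracting the mean of $v$, Appendix C applies with all terms in $x,\tilde x,y,\tilde y$ deleted. Only the edge conditions remain, namely that $p\tau^2\chi_1\chi_2$ and $p\tau\chi_2$ be small.

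Take $p=c_1/(r^2\chi_1\chi_2)$ with $c_1$ small. Both conditions hold because $r\chi_1\ge100$, and $p\ge2$ because $r\le c/\sqrt{\chi_1\chi_2}$. We obtain $|\mathrm{err}_t|_p\le C\|v\|e^{-rt}$. Markov's inequality then gives $I(\Lambda,v)\ge pr=c_1/(r\chi_1\chi_2)$. ∎

### D.2 Part 1

Recall that $\chi_2=3/2$, so $\chi_1\ge75$. By Lemma A.1, for $\lambda\in[1/\chi_1,1]$ the network $\mathcal G(2,\lambda/2)$ belongs to $\mathcal N(\chi_1,\chi_2)$ and has the eigenvalue $\lambda$.

**Step 1: reduction to an irreducible block.** Restrict to the smallest $(\mathcal A,Q)$-invariant subspace containing $a$, and take the quotient by its largest invariant subspace on which $o^{\mathsf T}$ vanishes. This does not change the outputs. We may therefore assume that $a$ is cyclic for $(\mathcal A,Q)$ and that $o$ is cyclic for the transposes.

The input $v=\mathbf 1$ gives $o^{\mathsf T}e^{t\mathcal A}a\to1$, so $0$ is an eigenvalue of $\mathcal A$. In an orthonormal basis of $\mathbb C^k$, put $(\mathcal A,Q)$ in block triangular form with irreducible diagonal blocks. Choose a diagonal block $(\hat{\mathcal A},\hat Q)$, of size $\hat k$, in which $0$ is an eigenvalue of $\hat{\mathcal A}$.

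Fix a network in $\mathcal N(\chi_1,\chi_2)$. Let $\Phi_t$ be the propagator on $\mathbf 1^\perp\otimes\mathbb C^k$, and let $\hat\Phi_t$ be its chosen diagonal block. Thus $\|\hat\Phi_t\|\le\|\Phi_t\|$. Write $\mathcal O(M)=(I\otimes o^{\mathsf T})M(I\otimes a)$, so that $x_t=\mathcal O(\Phi_t)v$ for $v\perp\mathbf 1$.

**Step 2: connectors.** A *connector* $U$ is an independent copy of the propagator, run for an independent time that is uniform on $[0,1]$.

A linear functional that vanishes almost surely on $U$ vanishes on the unital algebra $\mathfrak A$ generated by $I\otimes\mathcal A$ and the $B_e\otimes Q$. Indeed, for each sequence of edges, the waiting times have positive density on an open set, and the propagator is analytic in them. Differentiating at zero gives all monomials in $I\otimes\mathcal A$ and the $I-B_e\otimes Q$.

Since $B_eb_e=2b_e$, the vector $b_e\otimes a$ generates $b_e\otimes\mathbb C^k$ under $\mathfrak A$. These subspaces span $\mathbf 1^\perp\otimes\mathbb C^k$, and the same holds for $o$ and the transposes. So for $M\ne0$ and independent connectors $U,U'$, the matrix $\mathcal O(UMU')$ is not almost surely zero.

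The function $M\mapsto\mathbb E\min(1,\|\mathcal O(UMU')\|)$ is continuous and positive on the unit sphere. By compactness, there is $c_0\in(0,1)$, depending on the dynamic and the network, such that for all $M$,

$$\mathbb P\big(\|\mathcal O(UMU')\|\ge c_0\|M\|\big)\ge c_0.\tag{12}$$

Taking $M=\Phi_t$, the speed assumption gives $\mathbb E\|\hat\Phi_t\|^2=O(e^{-2rt})$.

For $\lambda\in\mathbb C$, let $u(\lambda)$ be the largest real part of an eigenvalue of $\hat{\mathcal A}-\lambda\hat Q$. Since $\mathbb E\hat\Phi_t=\exp(t(I\otimes\hat{\mathcal A}-\Lambda\otimes\hat Q))$, the networks $\mathcal G(2,\lambda/2)$ show that

$$r_1:=-\max_{[1/\chi_1,\,1]}u\ \ge\ r,\qquad\text{while }u(0)\ge0.\tag{13}$$

In particular, $\hat Q\ne0$.

We claim that $\mathfrak A$ acts irreducibly on $\mathbf 1^\perp\otimes\mathbb C^{\hat k}$. Let $X\ne0$ lie in an invariant subspace, and choose $e$ with $\xi=(b_e^{\mathsf T}\otimes I)X\ne0$. Some $\hat Q\hat{\mathcal A}^j\xi$ is nonzero, since otherwise irreducibility of the block would force $\hat Q=0$. The subspace then contains $b_e\otimes\hat Q\hat{\mathcal A}^j\xi$, and hence $b_e\otimes\mathbb C^{\hat k}$. Repeating the argument on adjacent edges proves the claim, because the network is connected.

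By the claim and the same compactness argument, we may decrease $c_0$ so that for all matrices $M,M'$ on this block,

$$\mathbb P\big(\|M\hat UM'\|\ge c_0\|M\|\|M'\|\big)\ge c_0.\tag{14}$$

**Step 3: a moment diverges.** From now on, use the network $\mathcal G(2,\lambda_*/2)$, where $\lambda_*$ attains the maximum in (13). By submultiplicativity, for $q>0$,

$$\phi(q):=\lim_{t\to\infty}\frac1t\log\mathbb E\|\hat\Phi_t\|^q=\inf_{t>0}\frac1t\log\mathbb E\|\hat\Phi_t\|^q .$$

We know that $\phi(2)\le0$ and $\phi(1)\ge u(\lambda_*)=-r_1$.

Fix a twin edge $e$. Let $d\le3$ be the total rate of the other edges touching it, and let $\Omega_t$ be the event that none of them fires before time $t$. For complex $\lambda$, put

$$\mathcal L=\mathbb 1_{\Omega_t}\,e^{d\,t}\,(\lambda/2)^{M_e(t)}\,e^{(1-\lambda/2)t}.$$

For $\lambda>0$, this density isolates $e$ and gives it rate $\lambda/2$. Hence, for such $\lambda$ and by analyticity for all complex $\lambda$,

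$$\mathbb E[\mathcal L\hat\Phi_t]\,(b_e\otimes\xi)=b_e\otimes e^{t(\hat{\mathcal A}-\lambda\hat Q)}\xi .$$

A direct computation gives

$$\log\mathbb E|\mathcal L|^{p'}=t\big[(p'-1)(d+1)+|\lambda/2|^{p'}-p'\,\mathrm{Re}\,\lambda/2\big].$$

By Hölder's inequality, it follows that

$$u(\lambda)\le\frac{\phi(p)+4}p+|\lambda|\qquad\text{for }|\lambda|\le2,\ p\ge2.\tag{15}$$

The function $u$ is continuous. It is also subharmonic, because the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Here that function is $e^{\hat{\mathcal A}-\lambda\hat Q}$.

Suppose that $2\le p\le\chi_1/32$ and $\phi(p)\le1$. Consider $\zeta\mapsto u(1/\chi_1-\zeta^2/(2p))$ on the right half of the unit disc. It is at most $-r_1$ on the diameter by (13), and at most $6/p$ on the arc by (15). It is nonnegative at $\zeta_0=\sqrt{2p/\chi_1}\le\frac14$.

The harmonic measure of the arc seen from $\zeta_0$ is $\varpi=\frac4\pi\arctan\zeta_0\le\frac13$. The maximum principle gives $0\le-r_1(1-\varpi)+6\varpi/p$. Thus $r_1\le17/\sqrt{p\chi_1}$, which implies

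$$p<p_0:=\frac{300}{r_1^2\chi_1}.$$

Applying this with $p=2$ shows that $p_0>2$. Since $r_1\ge100/\chi_1$, we also have $p_0\le\chi_1/32$. Consequently $\phi(p_0)>1$.

**Step 4: from moments to probabilities.** Monotonicity of $L^q$ norms gives $\phi(q)\ge q/p_0$ for $q\ge p_0$, and $\phi(q)\ge-qr_1$ for $q\ge1$. For $q<1$, interpolating the first moment between orders $q$ and $2$ gives $\phi(q)\ge(2-q)\phi(1)\ge-2r_1$. So $\phi\ge-p_0r_1$ on $(0,p_0]$.

Let $\Xi=\log(c_0\|\hat\Phi_\ell\|)-1$. Then $\mathbb Ee^{q\Xi}\ge(c_0/e)^qe^{\ell\phi(q)}$. For $\ell$ large enough, the bounds on $\phi$ give

$$\inf_{q>0}\mathbb Ee^{q\Xi}\ge e^{-2\ell p_0r_1},\qquad c_0\ge e^{-\ell p_0r_1}.$$

The Cramér–Chernoff theorem (Chernoff, 1952) states that, for independent copies $\Xi_j$,

$$\lim_{m\to\infty}\mathbb P(\Xi_1+\dots+\Xi_m\ge0)^{1/m}=\inf_{q>0}\mathbb Ee^{q\Xi}.$$

All these exponential moments are finite, and the value $\Xi=-\infty$ is handled by conditioning on finiteness.

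Concatenate $m$ independent blocks of duration $\ell$, with connectors between them and at both ends. Condition on the blocks, apply (14) $m-1$ times, and apply (12) once. With conditional probability at least $c_0^m$, the output map has norm at least $e^{m+\sum_j\Xi_j}$.

The total duration is independent of the clocks. So for some deterministic $t_m\in[m\ell,m\ell+m+1]$,

$$\mathbb P\big(\|\mathcal O(\Phi_{t_m})\|\ge e^m\big)\ge e^{-3m\ell p_0r_1-o(m)}.$$

On this event, some vector $v$ of a fixed real orthonormal basis of $\mathbf 1^\perp$ has error at least $e^m/\sqrt n$. This exceeds $\|v\|$ for large $m$. One basis vector accounts for at least a $1/n$ fraction of the probability for infinitely many $m$. For this vector,

$$I(\Lambda,v)\le3p_0r_1=\frac{900}{r_1\chi_1}\le\frac{900}{r\chi_1}.$$

Restoring the unit of time gives $I(\Lambda,v)\le C/(r\chi_1\chi_2)$. ∎
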